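# Computability of complete relational feature sets: a dichotomy for excluded topological minors

Claude

*Autonomous unpublished manuscript*

**Abstract** A set of conjunctive features is complete for given examples if every feature of the chosen language is matched or outperformed on them by a member of the set. Complete sets can be computed for tree-like features and for unrestricted features. We settle what happens in between for every language that excludes finitely many topological minors from the incidence graphs of features and imposes no other restriction. Complete sets are computable if and only if the language has bounded treewidth or excludes nothing. The remaining languages include planar features and features of degree at most four. Each of them has one fixed negative example for which it is undecidable whether some feature separates a given positive example from it. As a by-product, there is a fixed graph $B$ for which it is undecidable, given a graph $A$, whether all $A$-colourable planar graphs are $B$-colourable.

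**Keywords** Inductive logic programming · Propositionalization · Graph homomorphisms · Undecidability

## 1 Introduction

Propositionalization turns relational examples into the rows of a Boolean table whose columns are conjunctive features. There are infinitely many features, but finitely many examples support only finitely many different columns. One may therefore ask for a *complete* feature set, which no further feature can improve. Kuželka and Železný (2011) showed how to obtain one for tree-like features that follow a template. Their algorithm RELF assembles features from blocks and discards a block once the examples show that other blocks do its job. They close by noting that some datasets will call for cyclic features.

How far can the restriction to trees be relaxed without losing completeness? Molecular data suggest two natural steps: admit planar features, or admit features in which each variable has at most four bonds. Both look harmless, because a complete set can be computed even when all conjunctions are admitted, using least general generalizations (Plotkin 1970). These generalizations, however, are usually neither planar nor of small degree.

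We show that neither step can be taken, by any algorithm. More generally, consider a language defined by a finite list of excluded topological minors, with no separate bound on length or depth. We prove that complete feature sets are computable exactly when the list is empty or the language has bounded treewidth. Bounded treewidth is the condition under which features split into blocks with small interfaces. So, among these languages, block-wise construction already reaches every proper restriction that any method can reach.

The negative half needs only binary predicates, one positive example, and one negative example that is fixed with the language. The natural plan is to make a separating feature contain the grid of a halting computation. The obstacle is that examples cannot demand that a grid point have only one western neighbour, since duplicating a variable together with its atoms changes no coverage. We obtain uniqueness from the language instead. A grid point is represented by a large piece of a lattice, and two such pieces cannot both overlap and diverge substantially without creating an excluded shape.

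The paper proceeds as follows. Section 2 defines the languages and Sect. 3 states the dichotomy. Sections 4 and 5 develop the representation of grid points. Section 6 constructs the two examples and Sect. 7 draws the consequences. Related work is discussed in Sect. 8, and Sect. 9 concludes. Lemmas and proofs are collected in the Appendix.

## 2 Features and languages

An *example* is a finite set of ground function-free atoms of positive arity. A *feature* is a connected, existentially quantified conjunction of atoms whose arguments are variables. Feature $F$ *covers* example $I$ if $F\theta\subseteq I$ for some substitution $\theta$. The *extension* of $F$ is the set of given examples that it covers.

Graphs are simple, and finite except for the lattices of Sect. 4 and graphs derived from them. A graph is *subcubic* if its degrees are at most three. It is *$H$-free* if no subgraph of it is a subdivision of $H$, that is, if $H$ is not a topological minor of it.

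**Definition 1** (Shape, Language) The *shape* of a feature is its incidence graph. This graph has a node for each atom and each variable, and it joins each atom to its variables. For a set $\mathcal H$ of graphs, the language $\mathcal L(\mathcal H)$ consists of the features whose shape is $H$-free for all $H\in\mathcal H$. The *treewidth* of a feature is that of its shape.

*Example 1* The language $\mathcal L(\{K_3\})$ consists of the tree-like features, and $\mathcal L(\{K_5,K_{3,3}\})$ of the planar ones. In $\mathcal L(\{K_{1,5}\})$, each variable occurs in at most four atoms and each atom has at most four variables. The language $\mathcal L(\emptyset)$ contains all features.

We will mostly work with *labelled graphs*, in which each vertex has one label from a finite set. We write $G\to G'$ if there is a map that preserves edges and labels. The example $\mathrm{ex}(G)$ has the atom $\mathit{bond}_{\lambda,\mu}(u,v)$ for each ordered pair of adjacent vertices $u,v$ with labels $\lambda,\mu$.

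## 3 Complete feature sets

Let $E^+$ and $E^-$ be finite sets of positive and negative examples. The following relation underlies the redundancy of Lavrač et al. (1999) and of Kuželka and Železný (2011).

**Definition 2** (Domination, Completeness) Feature $F'$ *dominates* $F$ if it covers every positive example that $F$ covers, and covers no negative example that $F$ does not. A finite subset of a language is *complete* if every feature of the language that covers some positive example is dominated by a member of the subset.

A complete set always exists. Our main result says when it can be found.

**Theorem 1** *Let $\mathcal H$ be a finite set of graphs. There is an algorithm that computes a complete subset of $\mathcal L(\mathcal H)$ from $E^+$ and $E^-$ if and only if $\mathcal H$ is empty or contains a planar subcubic graph.*

The second alternative holds exactly when $\mathcal L(\mathcal H)$ has bounded treewidth. In the two positive cases one can compute all the columns of the table.

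**Theorem 2** *Let $\mathcal H$ be finite, and let it be empty or contain a planar subcubic graph. From a finite set of examples one can compute a finite subset of $\mathcal L(\mathcal H)$ that realizes every non-empty extension of a feature in $\mathcal L(\mathcal H)$.*

This half follows from standard results. With bounded treewidth, each block meets the rest of its feature in boundedly many nodes. The domain of a block becomes a set of tuples, and only finitely many blocks behave differently on the given examples. The rest of the paper is devoted to the other half.

## 4 Doubles of lattices

Throughout Sects. 4–6 we fix a graph $H$ of maximum degree $h\ge3$. We associate with it an infinite graph that will carry our computations.

**Definition 3** (Lattice) If $h=3$, let $\Lambda$ be the hexagonal lattice and put $\Delta=3$.

If $h\ge4$, put $\Delta=h-1$ and let $\Lambda$ be the maximal abelian cover of $K_{\Delta+1}$, defined as follows. Consider the walks in $K_{\Delta+1}$ from a fixed vertex, and identify two walks if they traverse each edge the same net number of times. The resulting classes are the vertices of $\Lambda$. The class of a walk is adjacent to the classes of its one-step extensions.

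In both cases $\Lambda$ is connected and $\Delta$-regular. A group $\mathbb Z^d$ of translations, written $x\mapsto x+z$, acts freely on it with finitely many orbits. For $h=3$ we have $d=2$. For $h\ge4$ the translations are the integer cycles of $K_{\Delta+1}$, so $d=\binom\Delta2\ge3$. We identify $\mathbb Z^2$ with the subgroup generated by the first two basis vectors $e_1,e_2$.

**Definition 4** (Double) The *double* of a graph along a vertex set $S$ consists of two copies of the graph, called *sheets*, with the two copies of each vertex of $S$ identified. An edge of the graph is *split* if neither of its ends is in $S$.

**Theorem 3** *There is an integer $k\ge1$ such that, whenever $S$ has at least $k$ vertices and leaves at least $k$ edges split, the double of $\Lambda$ along $S$ contains a subdivision of $H$.*

*Example 2* Doubling the hexagonal lattice along a half-plane gives three half-planes with a common border. Paths can pass over one another there, and every subcubic graph appears. Doubling it along one side of its bipartition splits no edge and does not even create a $K_5$ minor. This is why the theorem counts split edges rather than vertices outside $S$.

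## 5 Cells

Fix $k$ as in Theorem 3. Let $X$ be a path in $\Lambda$ with $n=2^{k+3}$ vertices, let $x_0$ be one of them, and put
$$Y=X\cup(X-e_1)\cup(X-e_2).$$
By compactness (Lemma 4), there is a finite connected subgraph $W$ of $\Lambda$ that contains all edges meeting $Y$ and has the following property.

$(*)$ If $S\subseteq V(W)$ has at least $k$ vertices in $Y$, and at least $k$ edges meeting $Y$ are split, then the double of $W$ along $S$ contains a subdivision of $H$.

The *type* of a lattice vertex is its orbit under $(L\mathbb Z)^d$. We choose $L$ so large that distinct vertices at distance at most $|V(W)|$ have distinct types. Our labels will be pairs of a type and a *flag*, which is *start*, *final* or *plain*.

**Definition 5** (Cell) Let $G$ be a labelled graph. A *cell of phase* $z\in(\mathbb Z/L\mathbb Z)^2$ is an edge-preserving map $c:W\to G$ such that $c(x)$ has the type of $x+z$ for every $x$. The *flag* of $c$ is that of $c(x_0)$. Two cells are *close* if they agree on at least $k$ vertices of $X$.

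**Definition 6** (Neighbour, Square) Cell $c'$ is a *west neighbour* of $c$ if $c'(x)=c(x-e_1)$ for all $x\in X$. It is a *south neighbour* of $c$ if $c'(x)=c(x-e_2)$ for all $x\in X$. Cells $(c,c_w,c_s,c_{sw})$ form a *square* if $c_w$ and $c_s$ are west and south neighbours of $c$, and $c_{sw}$ is both a south neighbour of $c_w$ and a west neighbour of $c_s$.

**Theorem 4** *In an $H$-free labelled graph, closeness is an equivalence relation. West neighbours of close cells are close, and so are their south neighbours.*

Thus "west" and "south" are partial functions on the closeness classes. These classes will be the points of our grid.

## 6 The two examples

We first write a computation as a table. Let $M$ be a Turing machine that starts in a non-halting state on a blank two-way infinite tape and moves its head at each step. Define
$$T(i,j)=\begin{cases}0&\text{if } i\le0\text{ or }j\le0,\\ f\big(T(i-1,j),\,T(i,j-1),\,T(i-1,j-1)\big)&\text{otherwise.}\end{cases}$$
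Entry $(i,j)$ describes tape position $i-j$ at step $i+j-2$. A non-zero entry consists of a tape symbol and, optionally, a message $(q,\text{left})$ or $(q,\text{right})$.

To compute $f(\alpha,\beta,\gamma)$, read the tape symbol of $\gamma$, or a blank if $\gamma=0$. The head is present in state $q$ if $\alpha$ carries $(q,\text{right})$ or $\beta$ carries $(q,\text{left})$. It is present in the initial state if $\alpha=\beta=\gamma=0$. If the head is present, $f$ returns the symbol written and a message with the new state and direction. Otherwise $f$ returns the symbol read. Where these rules conflict or do not apply, $f$ returns a blank, so it never returns $0$.

An entry is *final* if its message names the halting state. Then $M$ halts if and only if $T$ has a final entry.

Fix a map $\pi:V(\Lambda)\to\mathbb Z^2$ with $\pi(x_0)=0$ and $\pi(x+z)=\pi(x)+(z_1,z_2)$. Fix $\rho$ with $\pi(W)\subseteq[-\rho+1,\rho-1]^2$. A *window* is an array of entries indexed by $[-\rho,\rho]^2$ that obeys one rule. If a non-zero entry has western, southern and south-western entries $\alpha,\beta,\gamma$ in the array, then it equals $f(\alpha,\beta,\gamma)$, and
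$$\gamma\ne0\iff \alpha\ne0\text{ and }\beta\ne0.\tag{1}$$
Every part of $T$ of this size is a window.

**Definition 7** (Positive graph) The vertices of $A_M$ are the pairs $(\tau,\omega)$ of a type and a window. Such a vertex has type $\tau$. Its flag is start if $\omega(0)=0$, final if $\omega(0)$ is final, and plain otherwise. Vertices $(\tau,\omega)$ and $(\tau',\omega')$ are adjacent if $\Lambda$ has an edge $xx'$ with types $\tau,\tau'$ such that
$$\omega(p-\pi(x))=\omega'(p-\pi(x'))$$
for all $p$ at which both sides are defined.

The graph $A_M$ is computable from $M$. The negative graph will not depend on $M$. Its task is to check a proof that final cells cannot be reached from start cells by completing squares. The proof must be written on the vertices with boundedly many bits each, although a vertex may lie in arbitrarily many cells.

A colouring is *$p$-centred* if every connected subgraph with at most $p$ colours has a colour that occurs exactly once in it. Fix $N$ such that all $H$-free graphs have $n$-centred colourings with $N$ colours (Fact 4 in the Appendix).

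**Definition 8** (Certificate) A *mark* is a pair of a phase and a map $X\to\{1,\dots,N\}$. Suppose that each vertex $v$ of $G$ is given a colour $\kappa(v)\in\{1,\dots,N\}$ and a set of marks. A cell $c$ of phase $z$ is *marked* if every vertex of $c(X)$ has the mark $(z,\kappa\circ c|_X)$. The assignment is a *certificate* if:

1. every start cell is marked;
2. in every square with $c_w$ and $c_s$ marked, $c$ is marked;
3. no final cell is marked.

**Theorem 5** *There is a labelled graph $B$ such that every labelled graph that maps to $B$ has a certificate, and every $H$-free labelled graph that has a certificate maps to $B$.*

**Theorem 6** *For every machine $M$ the following holds.*

(i) *If $M$ halts, some finite connected subgraph $G$ of $\Lambda$, with at least one edge, can be labelled so that $G\to A_M$ and $G\not\to B$.*

(ii) *If $M$ does not halt, every $H$-free labelled graph that maps to $A_M$ maps to $B$.*

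## 7 Undecidability

A feature *separates* $I$ from $J$ if it covers $I$ and does not cover $J$. The next theorem does not need $\mathcal H$ to be finite.

**Theorem 7** *Let $\mathcal H$ be non-empty and contain no planar subcubic graph. There are a finite vocabulary of binary predicates and an example $J$ over it for which the following holds, with $I$ ranging over the examples in that vocabulary.*

(i) *It is undecidable whether some feature in $\mathcal L(\mathcal H)$ separates a given $I$ from $J$.*

(ii) *No computable function of $I$ bounds the least treewidth of such a feature whenever one exists. The same is true of its least length.*

By (ii), a block-wise algorithm cannot be made complete for these languages by choosing the size of block interfaces after inspecting the data.

For planar features the labels can be removed as well. A graph $G$ is called *$A$-colourable* if $G\to A$, so the four colour theorem says that all planar graphs are $K_4$-colourable.

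**Theorem 8** *For each $t\ge5$ there is an unlabelled graph $B^*$ with the following property. Let $\mathcal C$ be any class that contains all planar graphs and no graph with a $K_t$ minor. Then it is undecidable, given an unlabelled graph $A$, whether every $A$-colourable graph in $\mathcal C$ is $B^*$-colourable.*

## 8 Related work

Deciding whether a conjunction fits labelled examples is coNEXPTIME-complete without restrictions (Willard 2010; ten Cate and Dalmau 2015). It is EXPTIME-complete for a fixed treewidth bound (Barceló and Romero 2017). Ten Cate et al. (2023) study refinements of the unrestricted and tree-shaped cases. We know of no earlier classification of the shapes in between. Bounded least general generalization, discussed by Kuželka and Ramon (2015), handles a restricted language by allowing its output to leave the language. Theorem 1 shows that for planar or bounded-degree features such an allowance is necessary.

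Seese (1991) proved that monadic second-order logic with edge quantification is undecidable on every class of unbounded treewidth. That includes the class of all graphs, where our problem is decidable. Encoding a grid by two functional relations and a recursive rule is also a familiar idea; see Calvanese and Rosati (2003) for recursion combined with keys. The new ingredients here are Theorems 3 and 4, which derive functionality from an excluded shape, and Lemma 6, which records sets of cells on single vertices.

Our negative example is a restricted dual. Such duals were constructed by Häggkvist and Hell (1993) for bounded degree and by Nešetřil and Ossona de Mendez (2006, 2012) for larger sparse classes. Madelaine (2009) extended them to forbidden coloured patterns, and ten Cate and Dalmau (2022) applied them to conjunctive queries. Lemma 5 is this known construction. Turning crossings in a wall into a clique minor is a standard device from Robertson and Seymour (1995).

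There is a parallel theory in which features *count* their substitutions. Whether two graphs have equal counts is decidable for definable classes of bounded treewidth (Seppelt 2024). It is undecidable for planar graphs (Mančinska and Roberson 2020), by way of Slofstra's (2020) work on linear systems. Those methods should also give the planar case of Theorem 7(i) with both examples varying, and we claim no priority for that case.

The boundary for counting nevertheless differs from ours. Equality of counts is decidable for bounded degree (Cai and Young 2025). For graphs without a subdivision of $K_5$ it coincides with isomorphism (Neuen and Seppelt 2026). By Theorem 7, Boolean separation is undecidable in both languages (for degree bounds of at least three).

## 9 Conclusions

We have determined which languages with finitely many excluded topological minors admit complete feature construction. The answer is bounded treewidth or no exclusion at all. A complete propositionalization system that works with planar or bounded-degree features must therefore restrict them further, for instance in width or length, or return features from outside its language.

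The examples in our reduction are very large and do not resemble molecules, so the result leaves room for complete algorithms on special kinds of data. We also leave open whether features of degree three can be effectively dominated by features of some larger fixed degree.

## Appendix: Theorems and proofs

We use Menger's theorem, the fact that a subcubic minor is also a topological minor, and the following published results.

**Fact 1** (Robertson and Seymour 1986) The graphs that exclude a fixed planar graph as a minor have bounded treewidth.

**Fact 2** (Courcelle 1990; Courcelle and Engelfriet 2012) Given $w$ and a monadic second-order sentence with quantifiers over vertex and edge sets, one can decide whether a finite vertex- and edge-labelled graph of treewidth at most $w$ satisfies it.

**Fact 3** (Robertson and Seymour 1995, Sect. 5) Let $Z$ be a set of $2q$ vertices of a finite graph. Suppose that the graph has a $K_{3q}$ minor, each of whose branch sets is joined to $Z$ by $2q$ disjoint paths. Then, for every partition of $Z$ into pairs, there are $q$ disjoint paths joining the pairs.

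**Fact 4** (Nešetřil and Ossona de Mendez 2012) For all $H$ and $p$, the $H$-free graphs have $p$-centred colourings with a bounded number of colours.

**Fact 5** (Nešetřil and Ossona de Mendez 2006) For a finite label set and fixed $p$, there are finitely many labelled graphs of tree-depth at most $p$, up to homomorphisms in both directions.

### The computable cases

*Proof of Theorem 2* We treat each non-empty subset $E'$ of the examples in turn.

Let $\mathcal H$ be empty. Form the direct product of the examples in $E'$, read it as a conjunction, and output its connected components. Each component covers all of $E'$. A feature with extension $E'$ maps into the product and hence into one component. That component covers no example outside $E'$, so its extension is $E'$.

Let $\mathcal H$ contain a planar subcubic graph. Shapes then exclude it as a minor, so their treewidth is bounded by Fact 1. Label the atom nodes of a shape by predicates of the examples, and its edges by sets of argument positions. Monadic second-order logic can say that such a graph represents a feature in $\mathcal L(\mathcal H)$. It can also say that the feature covers a given example, using one set variable per constant. By Fact 2 we can decide whether some feature has extension $E'$. If one does, we find it by enumeration. □

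### Doubles

Fix a finite connected subgraph $D$ of $\Lambda$ that meets every orbit of $\mathbb Z^d$ and meets $D+e_i$ for each basis vector $e_i$. If $U$ is connected in the grid $\mathbb Z^d$, then $D+U$ is connected in $\Lambda$.

**Lemma 1** *For each $s$ there is $b(s)$ such that, after deleting at most $s$ vertices, one component contains all but at most $b(s)$ vertices of $\Lambda$.*

*Proof* Call $z\in\mathbb Z^d$ bad if $D+z$ contains a deleted vertex. There are at most $s'=s|V(D)|$ bad points. Call $z$ good if it lies on an axis-parallel line without bad points. Since $d\ge2$, the outside of a large box is connected. Hence all good points are connected through points that are not bad, and their translates of $D$ lie in one component.

If $z$ is not good, each of its coordinates equals the same coordinate of some bad point. There are at most $(s')^d$ such points, so $b(s)=|V(D)|(s')^d$ suffices. □

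Given $S$, a *fork* is a vertex of $S$ adjacent to an end of a split edge.

**Lemma 2** *For each $s$ there is $k$ such that every $S$ with at least $k$ vertices and at least $k$ split edges has more than $s$ forks.*

*Proof* Take $k>\Delta\,b(s)$, and let $U$ be the set of ends of split edges. Then $U$ and $S$ are disjoint and both have more than $b(s)$ vertices. Every neighbour of a vertex of $U$ lies in $U$ or is a fork. So, once the forks are deleted, no component meets both $U$ and $S$. By Lemma 1 there are more than $s$ forks. □

**Lemma 3** *Let $h\ge4$.*

(i) *For each edge $va$ of $\Lambda$, the $2\Delta-2$ other neighbours of $v$ and $a$ start pairwise disjoint infinite paths in $\Lambda-\{v,a\}$.*

(ii) *The lattice has arbitrarily large clique minors with arbitrarily large finite branch sets.*

*Proof* (i) Let $v,a$ lie over the vertices $p,q$ of $K_{\Delta+1}$. Order the other $\Delta-1\ge2$ vertices cyclically, and let $j'$ be the successor of $j$. For each such $j$, start at $v$ and follow the triangle $p\to j\to j'\to p$ forever. No vertex of $\Lambda$ repeats, since the net traversal counts keep growing.

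Relative to $v$, each later vertex of this path has a positive count on $p\to j$ and a non-positive count on every other edge leaving $p$. Hence the paths from $v$ share only $v$. Construct the paths from $a$ in the same way. Relative to $v$, the count on $p\to q$ is $0$ on the first family and $1$ on the second, so the two families are disjoint.

(ii) In $\mathbb Z^3\subseteq\mathbb Z^d$, take long, widely spaced parallel segments in one plane. Join each pair by a bridge that rises far above the plane, and place the bridges at widely spaced positions along the segments. Replace each point $z$ by $D+z$. The segments become large disjoint connected sets. Each bridge yields a path between its two sets that avoids the other sets and bridges. □

*Proof of Theorem 3* By Lemma 2, it suffices to find the subdivision when the number of forks exceeds a constant depending only on $H$.

*Case $h=3$.* Let $t=|V(H)|$. It is enough to find a $K_t$ minor in the double.

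Present $\Lambda$ as a wall on $\mathbb Z^2$. It has all edges $(i,j)(i+1,j)$, which form rows, and the rungs $(i,j)(i,j+1)$ with $i+j$ even. In the regular drawing of the lattice, $i$ is a linear coordinate. This coordinate and its image under a rotation by $120^\circ$ together determine a vertex, so one of them takes many values on the forks. By symmetry, we may assume that there are $3\binom t2$ forks whose first coordinates differ pairwise by at least $2t+8$.

The *station* of such a fork $v$ is the vertical strip of seven columns centred at $v$. A split edge lies in its five middle columns. We lead $t$ paths, called *wires*, through the stations from left to right. For any $r<t$ (also $r=t$ in the first arrangement), the wires can traverse a station in either of two ways.

- *Passing.* The wires follow $t$ consecutive rows, and the $r$-th wire goes through $v$.
- *Crossing.* The $r$-th and $(r+1)$-th wires exchange places and share only the split edge with its ends. If that edge is a rung, they arrive along its two rows and traverse it in opposite directions. If it lies in a row, one wire follows that row. The other enters by the rung at the left end of the edge and leaves by the rung at the right end; these rungs lie on opposite sides of the row. The remaining wires follow rows above and below.

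The strip between two consecutive stations contains $t$ disjoint vertical zigzag paths, each meeting every row. A set of fewer than $t$ vertices misses one of these paths, one exit row of the left station, and one entry row of the right station. By Menger's theorem, the exits can be joined to the entries by $t$ disjoint paths in the strip. By planarity, these paths keep their vertical order.

Reverse the order of the wires by $\binom t2$ exchanges of adjacent wires, so that each pair is exchanged once. Use three stations for each exchange. All wires arrive in the first sheet. In the first station, one of the two wires passes through the fork and moves to the second sheet. In the second station the two wires cross. In the third, the same wire passes through the fork and returns to the first sheet.

The wires are disjoint in the double, because the ends of a split edge are not identified. In the first station of an exchange, a rung to the left of the fork joins the two wires in the first sheet. The wires are therefore the branch sets of a $K_t$ minor.

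*Case $h\ge4$.* Subdivide each edge of $H$ twice, obtaining a graph $H'$ with $m$ vertices and $q$ edges. At each vertex of degree $\Delta+1$, declare one incident edge *special*. The special edges form a matching, and each vertex of $H'$ has at most $\Delta$ other edges.

Put $b=b((\Delta+3)m)$. Since degrees are bounded, we can assign to the vertices $i$ of $H'$ forks $v_i$ at pairwise distances greater than $2b+4$. Choose a neighbour $a_i\notin S$ of each $v_i$. Let $\Lambda'$ be $\Lambda$ without all the $v_i$ and $a_i$.

Give each edge of $H'$ at $i$ its own *terminal*. A special edge gets a neighbour of $a_i$ other than $v_i$. The other edges get terminals from among a second such neighbour of $a_i$ and the $\Delta-1$ neighbours of $v_i$ other than $a_i$. Let $Z$ be the set of terminals, so that $|Z|=2q\le(\Delta+1)m$.

By Lemma 3(i) and the spacing of the forks, the terminals start pairwise disjoint paths in $\Lambda'$ with $b+1$ vertices each. By Lemma 3(ii) and a translation, $\Lambda'$ has a $K_{3q}$ minor whose branch sets have more than $b$ vertices each.

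Delete any set of fewer than $2q$ vertices from $\Lambda'$. One of the $2q$ paths survives, and by Lemma 1 it lies in the large component. Every branch set also meets that component. Hence no such set separates $Z$ from a branch set, and Menger's theorem joins each branch set to $Z$ by $2q$ disjoint paths. Apply Fact 3 to the finite union of the minor and these paths. We obtain disjoint paths in $\Lambda'$ joining the two terminals of each edge of $H'$.

Extend each path to its two forks, going through $a_i$ when its terminal was chosen next to $a_i$. Place the paths of special edges in the second sheet and all other paths in the first. Apart from the forks, two extended paths can meet in $\Lambda$ only at some $a_i$. In that case exactly one of them is special, and $a_i\notin S$, so they do not meet there in the double. We have found a subdivision of $H'$, and thus of $H$. □

### Cells

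**Lemma 4** *There is a finite connected subgraph $W$ of $\Lambda$ that contains all edges meeting $Y$ and satisfies $(*)$.*

*Proof* The sets $S\subseteq V(\Lambda)$ that meet the two numerical conditions of $(*)$ form a closed subset of the compact space $\{0,1\}^{V(\Lambda)}$. For each of them, Theorem 3 gives a subdivision of $H$ lying over a finite subgraph $W_S$. The same subdivision exists for every set that agrees with $S$ on $V(W_S)$, and these sets form an open neighbourhood of $S$. Take a finite subcover. Let $W$ be a finite connected subgraph containing the corresponding graphs $W_S$ and all edges meeting $Y$. □

*Proof of Theorem 4* Let $c,c'$ be close cells, and let $S$ be the set of vertices of $W$ on which they agree. They have the same phase, since translations act freely. The vertices of $W$ have distinct types, so both maps are injective and $c(x)=c'(y)$ implies $x=y$. The two images therefore form a copy of the double of $W$ along $S$. By $(*)$, fewer than $k$ edges meeting $Y$ are split.

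Each of the paths $X$, $X-e_1$, $X-e_2$ has $n/2\ge4k$ disjoint edges. Consequently,
$$\text{close cells agree on more than }3k\text{ vertices of each of these three paths.}\tag{2}$$
This gives the claim about neighbours.

Closeness is clearly reflexive and symmetric. For transitivity, let $c$ be close to $c'$ and $c'$ close to $c''$. Fewer than $2k$ vertices of $X$ are ends of edges that are split for the pair $c,c'$. By (2), there is a set $R$ of $k$ other vertices of $X$ on which $c'$ and $c''$ agree.

Let $\hat c$ equal $c'$ on $R$ and $c$ elsewhere. Consider an edge with exactly one end in $R$. Since $c$ and $c'$ agree on one of its ends, $\hat c$ coincides on this edge with $c$ or with $c'$. So $\hat c$ is a cell, and it is close to $c''$. By (2), it agrees with $c''$ on more than $2k$ vertices of $X\setminus R$. There it equals $c$, so $c$ is close to $c''$. □

### The negative example

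The next lemma is the restricted duality theorem of Nešetřil and Ossona de Mendez. We include their construction to cover labelled graphs.

**Lemma 5** *Let $\mathcal P$ be a finite set of connected labelled graphs. Say that a labelled graph avoids $\mathcal P$ if no member of $\mathcal P$ maps to it. There is a labelled graph $B'$ that avoids $\mathcal P$ and to which every $H$-free labelled graph avoiding $\mathcal P$ maps.*

*Proof* Let $p\ge2$ bound the orders of the members of $\mathcal P$. By Fact 5, there are finitely many homomorphic equivalence classes of labelled graphs that have tree-depth at most $p$ and avoid $\mathcal P$. Let $U$ be the disjoint union of one representative from each. It avoids $\mathcal P$, because the members of $\mathcal P$ are connected.

Take a set of colours that suffices for $p$-centred colourings of $H$-free graphs. A vertex of $B'$ consists of a label $\lambda$, a colour $i$, and a family $(u_Q)$ of vertices of $U$ with label $\lambda$. Here $Q$ ranges over the sets of at most $p$ colours that contain $i$. Two vertices are adjacent if their colours differ and their $Q$-coordinates are adjacent for every $Q$ containing both colours.

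A map from a member of $\mathcal P$ to $B'$ would use a set $Q$ of at most $p$ colours. Its $Q$-coordinate would be a map to $U$, which is impossible.

Now let $G$ be $H$-free and avoid $\mathcal P$, and take a $p$-centred colouring of it. The subgraph induced by the colours in any $Q$ has tree-depth at most $p$: delete a uniquely coloured vertex from each component and recurse. It therefore maps to $U$. These maps are the coordinates of a map $G\to B'$. □

*Proof of Theorem 5* Regard the colour and the marks of a vertex as part of its label. A violation of condition 1 or 3 is a map from a suitably labelled copy of $W$. A violation of condition 2 is a map from four suitably labelled copies of $W$, glued as in Definition 6. These graphs are connected and finite in number.

Apply Lemma 5 to them, and obtain $B$ from $B'$ by forgetting the colours and marks in the labels. An $H$-free graph with a certificate maps to $B'$, hence to $B$. Conversely, pulling the colours and marks back along a map $G\to B$ gives a certificate for $G$. □

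### The reduction

**Lemma 6** *Let $\kappa$ be an $n$-centred colouring of a labelled graph $G$ with $N$ colours, and let $\mathcal D$ be a set of cells. For each $c\in\mathcal D$, of phase $z$, put the mark $(z,\kappa\circ c|_X)$ on all vertices of $c(X)$, and use no other marks. Then every marked cell is close to a member of $\mathcal D$.*

*Proof* Let $c$ be marked. For each $x\in X$, the mark of $c$ was put on $c(x)$ by some $c_x\in\mathcal D$. This cell has the same phase as $c$ and the same colours along $X$. Comparing types gives $c_x(x)=c(x)$.

For a subpath $X'$ of $X$, consider the subgraph
$$c(X')\cup\bigcup_{x\in X'}c_x(X').$$
It is connected and has only the colours of $c(X')$, of which there are at most $n$. So some colour $\kappa(c(y))$ with $y\in X'$ occurs in it exactly once. Every $c_x(y)$ has this colour, and therefore $c_x(y)=c(y)$ for all $x\in X'$.

Start with $X'=X$, find such a vertex $y$, replace $X'$ by the longer component of $X'-y$, and repeat. Since $n=2^{k+3}$, some vertex $x$ remains after $k$ rounds. The cell $c_x$ agrees with $c$ on all $k$ removed vertices. □

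Define the *derived* cells of $G$ in stages. Stage $0$ consists of the start cells and the cells close to them. A cell enters a later stage if it is close to the first cell $c$ of a square whose cells $c_w$ and $c_s$ have already been derived.

**Lemma 7** *Let $G$ be $H$-free and $G\to A_M$. If $G$ has a derived final cell, then $M$ halts.*

*Proof* Fix a map $G\to A_M$, which gives each vertex $v$ a window $\omega_v$. By the choice of $L$, the types of the ends of a lattice edge $xx'$ determine $\pi(x')-\pi(x)$.

Let $c$ be a cell and $p\in\{0,-e_1,-e_2,-e_1-e_2\}$. Since $W$ is connected, Definition 7 shows that
$$\mathrm{val}_p(c)=\omega_{c(x)}(p-\pi(x))$$
does not depend on $x\in V(W)$. Call $\mathrm{val}_0(c)$ the *value* of $c$. Close cells have equal values. Start cells are those of value $0$, and final cells are those with a final value.

For a square, Definition 6 at $x_0$ gives
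$$\mathrm{val}_0(c_w)=\mathrm{val}_{-e_1}(c),\qquad \mathrm{val}_0(c_s)=\mathrm{val}_{-e_2}(c),$$
$$\mathrm{val}_0(c_{sw})=\mathrm{val}_{-e_2}(c_w)=\mathrm{val}_{-e_1-e_2}(c).$$
The four values thus occur together in the window of $c(x_0)$ and obey its rule.

By Theorem 4, neighbours define partial functions $\mathsf w$ and $\mathsf s$ on the closeness classes. Let $C$ be a derived class of non-zero value. The square that derived it shows that $\mathsf wC$ and $\mathsf sC$ exist, that both were derived earlier, and that $\mathsf{sw}C=\mathsf{ws}C$. Call this last class $C'$.

Repeated application of $\mathsf w$ leads to ever earlier stages until a class of value $0$ is reached. Let $i\ge1$ be the number of steps this takes from $C$. Define $j\ge1$ in the same way with $\mathsf s$, and call $(i,j)$ the *coordinates* of $C$. We prove the following by induction on the stage of $C$:

- if $i>1$, then $\mathsf wC$ has coordinates $(i-1,j)$;
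- if $j>1$, then $\mathsf sC$ has coordinates $(i,j-1)$;
- the value of $C$ is $T(i,j)$.

Suppose first that $i,j>1$. Then $\mathsf wC$ and $\mathsf sC$ have coordinates $(i-1,j')$ and $(i',j-1)$ for some $i',j'$. By (1), $C'$ has a non-zero value, so $i',j'>1$. The induction hypothesis for $\mathsf wC$ gives $C'$ the coordinates $(i-1,j'-1)$. The hypothesis for $\mathsf sC$ gives it $(i'-1,j-1)$. Hence $i'=i$ and $j'=j$, and $C'$ has coordinates $(i-1,j-1)$. It was derived before $\mathsf wC$, so the hypothesis applies to it too.

Suppose next that $i=1$ or $j=1$. By (1), $C'$ has value $0$. If $i>1$, then $j=1$ and $\mathsf wC$ has coordinates $(i-1,1)$. The case $j>1$ is symmetric.

In all cases, the values of $\mathsf wC$, $\mathsf sC$ and $C'$ are $T(i-1,j)$, $T(i,j-1)$ and $T(i-1,j-1)$. The value of $C$ is therefore $T(i,j)$, which completes the induction. A derived final cell thus yields a final entry of $T$. □

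*Proof of Theorem 6* (i) Let $T(i,j)$ be final. Let $G$ be the union of the graphs $W+z$ for $z\in[0,i]\times[0,j]$. Adjacent translates intersect, so $G$ is connected. Send each vertex $v$ to its type together with the window $p\mapsto T(\pi(v)+p)$, and give $v$ the label of its image. This is a map $G\to A_M$.

Each of the translations $x\mapsto x+z$ is a cell of $G$. It is a start cell if a coordinate of $z$ is zero. Otherwise it forms a square with the translations by $z-e_1$, $z-e_2$ and $z-e_1-e_2$. By conditions 1 and 2, a certificate would mark all these cells, including the final cell at $z=(i,j)$. This contradicts condition 3. By Theorem 5, $G\not\to B$.

(ii) Let $G$ be $H$-free with $G\to A_M$. Take an $n$-centred colouring with $N$ colours, and place marks as in Lemma 6, with $\mathcal D$ the set of derived cells. By Theorem 4, $\mathcal D$ is a union of closeness classes. So Lemma 6 shows that the marked cells are exactly the derived ones. Conditions 1 and 2 hold by the definition of derived cells, and condition 3 holds by Lemma 7. By Theorem 5, $G\to B$. □

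### Consequences

*Proof of Theorem 7* Choose $H\in\mathcal H$ whose maximum degree $h$ is least. We have $h\ge3$, because graphs of maximum degree at most two are planar and subcubic. Put $J=\mathrm{ex}(B)$ and $I_M=\mathrm{ex}(A_M)$.

Suppose that $M$ halts. Turn the graph $G$ of Theorem 6(i) into a feature with one atom for each edge. This feature separates $I_M$ from $J$, and its shape is a subdivision of $G$. If $h=3$, the shape is planar and subcubic. If $h\ge4$, its degrees are below $h$. In either case it contains no subdivision of a member of $\mathcal H$, so the feature is in $\mathcal L(\mathcal H)$.

Suppose that $M$ does not halt, and let $F\in\mathcal L(\{H\})$ cover $I_M$. The predicates of $F$ then give each variable a unique label, and no atom repeats a variable. So $F$ defines a labelled graph $G$ with $G\to A_M$. The shape of $F$ contains a subdivision of $G$, and hence $G$ is $H$-free. By Theorem 6(ii), $G\to B$, so $F$ covers $J$. Since $\mathcal L(\mathcal H)\subseteq\mathcal L(\{H\})$, this proves (i).

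For (ii), suppose that a computable function $w$ bounds the least treewidth. Then $M$ halts if and only if some feature in $\mathcal L(\{H\})$ of treewidth at most $w(I_M)$ separates $I_M$ from $J$. This is decidable as in the proof of Theorem 2, a contradiction. A bound on length would give a bound on treewidth. □

*Proof of Theorem 1* The positive direction is Theorem 2. In all other cases, take $J$ from Theorem 7 and put $E^+=\{I\}$ and $E^-=\{J\}$. A complete set contains a separating feature if and only if the language does. An algorithm for complete sets would therefore contradict Theorem 7(i). □

*Proof of Theorem 8* Let $H$ be a subcubic graph with a $K_t$ minor, so that all graphs in $\mathcal C$ are $H$-free. The lattice is then hexagonal. Types respect its bipartition, so $A_M$ is bipartite. Number the labels $1,\dots,r$ and put $m=2r+2$.

An *arrow* from $x$ to $y$ is a homomorphic image of the wheel with five spokes, with the hub at $x$ and a rim vertex at $y$. The rooted graph $R_i$ consists of a root, two chains $y_0\to y_1\to\dots\to y_m$ of arrows, and two further arrows. These lead from the root to $y_{2i}$ in the first chain and to $y_{2i+1}$ in the second. Each of these arrows is a wheel of its own, with four new rim vertices. For a labelled graph $G$, obtain $G^\sharp$ by attaching a copy of $R_i$ at each vertex of label $i$ and erasing the labels. This operation preserves planarity and homomorphisms.

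We claim that $R_i$ maps to $A_M^\sharp$ with its root at $x$ exactly when $x$ is a vertex of $A_M$ with label $i$. Every triangle of $A_M^\sharp$ lies in an added wheel, and different wheels share no edge. Since consecutive triangles of a wheel share an edge, every arrow lies in one added wheel. Every endomorphism of this wheel is an automorphism and fixes the hub. So the arrows of $A_M^\sharp$ are the intended ones, together with arrows into the new rim vertices, from which no arrow leaves.

It follows that, for $j<m$, position $j$ of a walk of $m$ arrows is always occupied by some $y_j$. The only vertices with arrows to both a $y_{2i}$ and a $y_{2i+1}$ are the original vertices of label $i$. This proves the claim.

In an unlabelled graph, call $x$ an *$i$-root* if $R_i$ maps to the graph with its root at $x$. Call an assignment of vertices of $B$ to all vertices *valid* if each $i$-root receives a vertex of label $i$ and adjacent roots receive adjacent vertices. Validity means avoiding finitely many connected graphs labelled by $V(B)$. Apply Lemma 5 and erase the labels to obtain $B^*$. Every graph that maps to $B^*$ has a valid assignment, and every $H$-free graph with a valid assignment maps to $B^*$.

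If $M$ halts, take $G$ from Theorem 6(i). The graph $G^\sharp$ is planar and maps to $A_M^\sharp$. A valid assignment for it would give $G\to B$, so $G^\sharp\not\to B^*$.

If $M$ does not halt, let $G\in\mathcal C$ map to $A_M^\sharp$. By the claim, each root of $G$ is an $i$-root for exactly one $i$. With these labels, the subgraph induced by the roots maps to $A_M$. By Theorem 6(ii), it maps to $B$. Extending this map arbitrarily gives a valid assignment, so $G\to B^*$. □

## References

Barceló, P., & Romero, M. (2017). The complexity of reverse engineering problems for conjunctive queries. In *ICDT 2017*.

Cai, J.-Y., & Young, B. (2025). Vanishing signatures, orbit closure, and the converse of the Holant theorem. arXiv preprint.

Calvanese, D., & Rosati, R. (2003). Answering recursive queries under keys and foreign keys is undecidable. In *KRDB 2003*.

ten Cate, B., & Dalmau, V. (2015). The product homomorphism problem and applications. In *ICDT 2015*.

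ten Cate, B., & Dalmau, V. (2022). Conjunctive queries: unique characterizations and exact learnability. *ACM Transactions on Database Systems*, *47*(4).

ten Cate, B., Dalmau, V., Funk, M., & Lutz, C. (2023). Extremal fitting problems for conjunctive queries. In *PODS 2023*.

Courcelle, B. (1990). The monadic second-order logic of graphs I: recognizable sets of finite graphs. *Information and Computation*, *85*, 12–75.

Courcelle, B., & Engelfriet, J. (2012). *Graph structure and monadic second-order logic*. Cambridge University Press.

Häggkvist, R., & Hell, P. (1993). Universality of $A$-mote graphs. *European Journal of Combinatorics*, *14*, 23–27.

Kuželka, O., & Ramon, J. (2015). A note on restricted forms of LGG. In *ILP 2015, late breaking papers*, CEUR Workshop Proceedings 1636.

Kuželka, O., & Železný, F. (2011). Block-wise construction of tree-like relational features with monotone reducibility and redundancy. *Machine Learning*, *83*, 163–192.

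Lavrač, N., Gamberger, D., & Jovanoski, V. (1999). A study of relevance for learning in deductive databases. *Journal of Logic Programming*, *40*, 215–249.

Madelaine, F. (2009). Universal structures and the logic of forbidden patterns. *Logical Methods in Computer Science*, *5*(2).

Mančinska, L., & Roberson, D. E. (2020). Quantum isomorphism is equivalent to equality of homomorphism counts from planar graphs. In *FOCS 2020*.

Nešetřil, J., & Ossona de Mendez, P. (2006). Tree-depth, subgraph coloring and homomorphism bounds. *European Journal of Combinatorics*, *27*, 1022–1041.

Nešetřil, J., & Ossona de Mendez, P. (2012). *Sparsity: graphs, structures, and algorithms*. Springer.

Neuen, D., & Seppelt, T. (2026). Distinguishing graphs by counting homomorphisms from sparse graphs. In *LICS 2026*. arXiv:2601.18602.

Plotkin, G. D. (1970). A note on inductive generalization. *Machine Intelligence*, *5*, 153–163.

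Robertson, N., & Seymour, P. D. (1986). Graph minors V: excluding a planar graph. *Journal of Combinatorial Theory B*, *41*, 92–114.

Robertson, N., & Seymour, P. D. (1995). Graph minors XIII: the disjoint paths problem. *Journal of Combinatorial Theory B*, *63*, 65–110.

Seese, D. (1991). The structure of the models of decidable monadic theories of graphs. *Annals of Pure and Applied Logic*, *53*, 169–195.

Seppelt, T. (2024). An algorithmic meta theorem for homomorphism indistinguishability. In *MFCS 2024*. arXiv:2402.08989.

Slofstra, W. (2020). Tsirelson's problem and an embedding theorem for groups arising from non-local games. *Journal of the American Mathematical Society*, *33*, 1–56.

Willard, R. (2010). Testing expressibility is hard. In *CP 2010*.
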